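# Gauss-Panda: distributed minimax optimization with unbalanced dimensions at the communication cost of minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**
The PANDA method of Xiao et al. (2025) solves distributed strongly-convex-strongly-concave problems whose dimensions satisfy $n_x\gg n_y$. It needs only the $xx$-blocks of the local Hessians to be similar. However, its guarantee is local, and each iteration exchanges $O(n_xn_y)$ numbers. We give methods that converge from every starting point, exchange $O(n_x+n_y)$ numbers per round, and tolerate an additive error $\delta$ in the similarity condition. Our main method, GAUSS-PANDA, takes $\tilde O(\sqrt{\delta/\mu}+\mathrm{poly}(n_y))$ rounds for general nonlinear coupling, where $\mu$ is the strong convexity parameter. The first term is the cost of distributed minimization alone. Earlier techniques give $\delta/\mu$ or $\sqrt{n_y\delta/\mu}$ in its place. Under the similarity condition of PANDA with relative error $\eta$, a burn-in of $\tilde O(n_y)$ rounds is followed by linear convergence with any factor above $\eta^2/(1+\sqrt{1-\eta^2})^2$, compared with $\eta^2/(1-\eta)$ for PANDA. Our bounds concern communication only.

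**Keywords** Distributed optimization · Minimax optimization · Hessian similarity · Communication complexity

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^{n_x}}\max_{y\in\mathbb R^{n_y}} f(x,y)=\frac1m\sum_{i=1}^m f^i(x,y),\tag{1}$$

where client $i$ holds $f^i$ and communicates with a server. The average $f$ is smooth, $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$. We are interested in unbalanced dimensions, $n_x\gg n_y$. They arise in AUC maximization (Ying et al., 2016) and in fairness-aware learning (Zhang et al., 2018).

The number of rounds used by standard first-order methods grows linearly with the condition number $\kappa$. If the full local Hessians are within $\delta$ of their average, $O((1+\delta/\mu)\log(1/\epsilon))$ rounds suffice, and this is optimal when both dimensions are large (Beznosikov et al., 2021; Kovalev et al., 2022). Minimization is much cheaper: its optimal dependence is $\sqrt{\delta/\mu}$ (Arjevani & Shamir, 2015; Kovalev et al., 2022).

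Newton-type methods use local Hessians as preconditioners (Shamir et al., 2014; Wang et al., 2018; Obzherin et al., 2026). Xiao et al. (2025) observed that, for small $n_y$, only the $xx$-block has to be approximated. Suppose that the local $xx$-blocks have relative error $\eta$. Their main result, Theorem 4.3, states that a weighted gradient norm $\lambda_t$ of the PANDA iterates satisfies

$$\lambda_{t+1}\le\frac{\eta^2}{1-\eta}\lambda_t+O\!\left(\frac{\kappa^2\kappa_H}{\sqrt\mu\,(1-\eta)^2}\right)\lambda_t^2,\tag{2}$$

where $\mu\kappa_H$ is the Lipschitz constant of the Hessian. An iteration takes two rounds with messages of size $O(n_xn_y)$. Unless $f$ is quadratic, (2) gives convergence only near the solution.

Global guarantees for small $n_y$ come from cutting planes. Let $\kappa_x$ be the condition number in $x$. Nesting an accelerated method inside a cutting-plane method takes $\tilde O(n_y\sqrt{\kappa_x})$ gradients (Gladin et al., 2021; Alkousa et al., 2023). Fomin and Gasnikov (2026) reduced the factor $n_y\sqrt{\kappa_x}$ to $\sqrt{n_y\kappa_x}$, which is the best bound we know for general coupling. When the coupling is affine in $y$, the dimension factor can be avoided by evaluating a full Jacobian at every iteration (see Lezane et al., 2026). This leaves the following question. *With nonlinear coupling and messages of the size of one gradient, can problem (1) be solved in as few rounds as a minimization problem, up to an additive cost in $n_y$?*

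We show that it can, up to logarithmic factors.

### 1.1 Contribution

We make three contributions.

(a) We build convex lower models for a Gaussian envelope of $\max_y f(\cdot,y)$. Along any segment from the current point, either the model is accurate at the far end, or the envelope drops by a definite amount on the way (Theorem 3.3).

(b) We use these models in GAUSS-PANDA. For fixed $\eta$, it converges globally in
$$\tilde O\big(\sqrt{\delta/\mu}+n_y^{10}\big)$$
rounds of size $O(n_x+n_y)$ (Theorem 4.2). This is the principal new result. Only the $xx$-block of one client has to be similar to the average.

(c) We obtain a global replacement for (2), with a smaller linear factor and smaller messages (Theorem 4.5 and Corollary 4.6). For this purpose we also adapt two known ingredients: the rate of Fomin and Gasnikov, which is preferable for moderate $\delta/\mu$, and heavy-ball momentum.

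**Organization** Section 2 states the assumptions and a minimization subroutine. Section 3 develops the envelope and its models. Section 4 presents the algorithms and their guarantees, and Section 5 concludes. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation and assumptions

We write $z=(x,y)$ and $k=n_y$. The Hessian blocks of $f$ are $H_{xx},H_{xy},H_{yy}$, and a superscript $i$ refers to $f^i$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{L^r}$ denote the Euclidean or spectral norm, the Frobenius norm, and the $L^r$ norm of a random variable. The Bregman divergence of $\omega$ is $D_\omega(x,x')=\omega(x)-\omega(x')-\langle\nabla\omega(x'),x-x'\rangle$. The letters $c$ and $C$ denote positive universal constants.

**Assumption 2.1** The function $f$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$. Its gradient is $L$-Lipschitz and its Hessian is $L_H$-Lipschitz. Each $f^i$ is twice continuously differentiable, with derivatives of at most polynomial growth.

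The growth condition only ensures that Gaussian averages exist. The constant $L_H$ is used only in Sect. 4.3. We set $\kappa=L/\mu$, $\kappa_H=L_H/\mu$ and $q=2+\log\kappa$.

Let $z^*=(x^*,y^*)$ be the saddle point. For the starting point $z_0$, put $R=\|\nabla f(z_0)\|/\mu$. Then $\|z_0-z^*\|\le R$, and we assume $R>0$. The primal function is $P(x)=\max_y f(x,y)$. It is $\mu$-strongly convex, and its inner maximizer $y(x)$ is $\kappa$-Lipschitz.

**Assumption 2.2** There are $\eta\in[0,1)$ and $\delta\ge0$ such that, at every point,
$$(1-\eta)H_{xx}-\delta I\preceq H^1_{xx}\preceq(1+\eta)H_{xx}+\delta I.$$

We speak of the *PANDA case* when this holds with $\delta=0$ for every client. Xiao et al. impose that condition at the current iterate. We impose it everywhere because the starting point is arbitrary. No similarity is required of the other blocks.

In one *round*, the server sends a message to every client and receives a reply. Each message contains $O(n_x+n_y)$ real numbers. The server can rebroadcast what it aggregates, so we regard aggregated quantities as known to all nodes. The constants in the assumptions are known. Local computation is exact and is not counted. This includes Gaussian integrals, centres of gravity, and optimization of known functions.

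### 2.2 Distributed minimization under similarity

Define $J=1$ if $\eta=0$, and $J=\frac1{1-\eta}\log\frac{3\kappa}{1-\eta}$ otherwise. The next lemma combines the accelerated proximal scheme of Monteiro and Svaiter (2013) with relatively smooth steps (Bauschke et al., 2017; Lu et al., 2018). For $\eta=0$ it is essentially the method of Kovalev et al. (2022).

**Lemma 2.3** *Let $\pi$ be a known point mass or Gaussian law on $\mathbb R^k$, and let $h$ be a known finite convex function. Put $\phi(x)=\mathbb E_{y\sim\pi}f(x,y)+h(x)$ and fix $\gamma\ge\mu+2\delta$. From any $v_0$, using $O(J)$ rounds per step, one can generate points $x_j,v_j$ and weights $A_j\ge j^2/(4\gamma)$, with $A_0=0$, such that*
$$A_j\big(\phi(x_j)-\phi(x)\big)+\tfrac12\|x-v_j\|^2\le\tfrac12\|x-v_0\|^2\quad\text{for all }x.\tag{3}$$
*If $\phi$ is $\lambda$-strongly convex with $\lambda\ge\mu$, then $O(J\sqrt{1+\delta/\lambda})$ rounds halve the distance to its minimizer.*

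## 3 The analysis framework of Gaussian envelopes

We let the maximizing player choose a Gaussian law instead of a point. Fix $\theta>0$. For $\pi=N(y_\pi,\Sigma)$ with $\Sigma\succ0$, define

$$\mathcal E(\pi)=\frac\theta2\log\det\frac{e\mu\Sigma}{\theta},\qquad F(x,\pi)=\mathbb E_{y\sim\pi}f(x,y)+\mathcal E(\pi),\qquad P_\theta(x)=\max_\pi F(x,\pi).$$

We call $P_\theta$ the *Gaussian envelope*. It is convex, as a supremum of convex functions. For fixed $x$, $F$ is the objective of Gaussian variational inference, whose stationarity conditions and concavity are known (Opper & Archambeau, 2009; Challis & Barber, 2013).

Fix a *base* law $N(y^\circ,S^2)$ with $S\succ0$. Every nondegenerate Gaussian can be written uniquely as
$$\pi_d=N\big(y^\circ+Su,\;S(I+V)^2S\big),\qquad d=(u,V),\quad V=V^\top\succ-I.$$
We put $|d|^2=\|u\|^2+\|V\|_F^2$.

**Lemma 3.1** *The map $d\mapsto F(x,\pi_d)$ is strongly concave. It has a unique maximizer $d(x)$, which is continuous in $x$. Moreover,*
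$$P(x)-\tfrac12\theta k\log\kappa\le P_\theta(x)\le P(x).$$
*The optimal law satisfies $\mu\|y_\pi-y(x)\|^2\le\theta k\log\kappa$ and $\mathbb E_\pi[-H_{yy}]=\theta\Sigma^{-1}$. In particular, $(\theta/L)I\preceq\Sigma\preceq(\theta/\mu)I$.*

Next we expand the density of $\pi_d$ to second order around the base. Set
$$\rho=\frac{c_0}{q^3k^2},\qquad\beta=\frac{c_1\theta\rho^2}{qk}.\tag{4}$$
For $\xi\sim N(0,I_k)$, define
$$\Lambda_1=u^\top\xi+\xi^\top V\xi-\operatorname{tr}V,\qquad \Lambda_2=\tfrac12\big(\operatorname{tr}V^2-\|u\|^2-4u^\top V\xi-3\|V\xi\|^2\big),$$
$$W_d=1+\Lambda_1+\Lambda_2+\tfrac12\Lambda_1^2+C_1q^2\rho^3(\|\xi\|^2-k).$$
The last term turns the expansion into a lower bound. The *model* is
$$M(x)=\max_{|d|\le\rho}\big\{\bar f_d(x)+\mathcal E(\pi_d)\big\},\qquad \bar f_d(x)=\mathbb E\big[W_d\,f(x,y^\circ+S\xi)\big].$$
We also write $\bar f(x)=\mathbb E f(x,y^\circ+S\xi)$. Each $W_d$ is a polynomial of degree at most four in $\xi$. Hence every $\bar f_d$ is a known linear combination of the same $\binom{k+4}4$ *moment functions* $\mathbb E[\xi^a f(x,y^\circ+S\xi)]$, where $a$ is a multi-index with $|a|\le4$.

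**Lemma 3.2** *There are universal constants $C_1>0$ and $c_0,c_1\in(0,1/10]$ such that the following hold for every base.*

(a) *If $|d|\le\rho$, then $\frac23\nabla^2\bar f\preceq\nabla^2\bar f_d\preceq\frac43\nabla^2\bar f$ everywhere. In particular, $M$ is convex.*

(b) *$M\le P_\theta$ everywhere.*

(c) *If $|d(x)|\le\rho$, then $P_\theta(x)\le M(x)+\beta$, and $d\mapsto F(x,\pi_d)$ is $(144\beta/\rho^2)$-strongly concave on $\{|d|\le\rho\}$.*

By part (a), the model can be minimized with only logarithmically many exchanges of the moment gradients. The next theorem shows that the model is useful even at points where it is inaccurate.

**Theorem 3.3** *Suppose that $|d(x)|\le\rho/3$. Let $x^+$ be any point, and put $x(s)=x+s(x^+-x)$. Then either $P_\theta(x^+)\le M(x^+)+\beta$, or there is $s_1\in(0,1)$ with*
$$P_\theta(x(s_1))\le(1-s_1)P_\theta(x)+s_1M(x^+)-7\beta.\tag{5}$$

## 4 Globally convergent methods for distributed minimax optimization

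We describe GAUSS-PANDA in Sect. 4.1 and bound its communication in Sect. 4.2. In Sect. 4.3 we add a partially approximate Newton phase.

### 4.1 The GAUSS-PANDA algorithm

Fix $\epsilon\in(0,1)$ and put $\ell=\log(3\kappa k/\epsilon)$. The algorithm uses two subroutines.

- $\mathrm{Fit}(x)$ returns a base with $|d(x)|\le\rho/3$. It also returns the value $\tilde P(x)$ of $F(x,\cdot)$ at that base, which satisfies $P_\theta(x)-\beta\le\tilde P(x)\le P_\theta(x)$.
- $\mathrm{Prox}(w)$ returns a point within $e^{-C_0\ell}R$ of the minimizer of $M+\frac{\mu}{2\alpha^2}\|\cdot-w\|^2$. Here $C_0$ is a sufficiently large universal constant.

**Algorithm 1** GAUSS-PANDA$(z_0,\epsilon)$

1. Set $x=x_0$ and $\Delta=\mu R^2/2$.
2. Start an epoch. Set $\theta=\Delta/(4kq)$, take $\beta$ from (4), and set $\alpha=40\beta/\Delta$ and $v=x$.
3. Repeat $T=\lceil3\Delta/\beta\rceil$ times:
   - Call $\mathrm{Fit}(x)$ and let $M$ be the model for the returned base.
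   - Set $w=(1-\alpha)x+\alpha v$, $\;x^+=\mathrm{Prox}(w)$ and $v^+=v+(x^+-w)/\alpha$.
   - Find the largest $s\in\{1,\frac12,\frac14,\dots\}$ such that
   $$\tilde P\big(x+s(x^+-x)\big)\le(1-s)\tilde P(x)+s\big(M(x^+)+4\beta\big)-2\beta.\tag{6}$$
   - Replace $(x,v)$ by $(1-s)(x,v)+s(x^+,v^+)$.
4. Replace $x$ by the iterate of this epoch with the smallest $\tilde P$.
5. If $9\kappa^2\Delta\le\mu\epsilon^2R^2$, return $x$ and the mean of the base given by $\mathrm{Fit}(x)$. Otherwise halve $\Delta$ and go to Step 2.

Step 3 is an accelerated proximal step (Güler, 1992) on the model, followed by damping. Carmon et al. (2022) use a related damping of momentum. The point $v$ is kept when the model changes, so a change in the dual variable does not restart the acceleration.

Below, "poly" denotes a quantity bounded by $(3\kappa k/\epsilon)^{O(1)}$.

**Lemma 4.1** *In any epoch, suppose that $x$ and $w$ are within $\mathrm{poly}\cdot R$ of $x^*$. Then $\mathrm{Fit}(x)$ takes $O(k^3\ell)$ rounds. For the resulting model, $\mathrm{Prox}(w)$ takes*
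$$O\big(k^4\ell+J\ell^2(1+\alpha\sqrt{\delta/\mu})\big)$$
*rounds.*

### 4.2 Convergence analysis of GAUSS-PANDA

The number $T$ of steps in an epoch is polynomial in $k$, but $\alpha T=O(1)$. For this reason no power of $k$ multiplies $\sqrt{\delta/\mu}$.

**Theorem 4.2** *Under Assumptions 2.1 and 2.2, for every $z_0$, Algorithm 1 returns a point $z$ with $\|z-z^*\|\le\epsilon R$ in*
$$O\Big(J\ell^3\big(\sqrt{\delta/\mu}+q^8n_y^{10}\big)\Big)$$
*rounds.*

For moderate $\delta/\mu$, a level method (Lemaréchal et al., 1995) is cheaper. The square-root dependence in the next bound is due to Fomin and Gasnikov (2026) in the gradient oracle model. We give a self-contained proof of a version under similarity.

**Proposition 4.3** *Under the same assumptions, the accuracy $\|z-z^*\|\le\epsilon R$ can also be reached in $O\big(J(n_y+\sqrt{n_y\delta/\mu})\log(3\kappa/\epsilon)\big)$ rounds.*

### 4.3 Extension to a partially approximate Newton phase

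Near the solution, we freeze the matrix of PANDA at one point $z^0$ and add momentum. Both devices are standard; see Doikov et al. (2023) for the first, and Polyak (1964) and Yuan and Li (2020) for the second. All Hessian blocks in this subsection are evaluated at $z^0$. In general, put
$$\tilde H=\frac{H^1_{xx}+\delta I}{1+\eta+2\delta/\mu},\qquad\chi=\frac{1+\eta+2\delta/\mu}{1-\eta}.$$
In the PANDA case, put instead
$$\tilde H=\Big(\frac1m\sum_{i=1}^m(H^i_{xx})^{-1}\Big)^{-1},\qquad\chi=\frac1{1-\eta^2}.$$
Let $r=(\sqrt\chi-1)/(\sqrt\chi+1)$ and $\hat H=\frac{1+\chi}2\tilde H$. Starting with $z^{-1}=z^0$, iterate
$$z^{t+1}=z^t-(1+r^2)\begin{bmatrix}\hat H&H_{xy}\\H_{xy}^\top&H_{yy}\end{bmatrix}^{-1}\nabla f(z^t)+r^2(z^t-z^{t-1}).\tag{7}$$

The server collects $H_{xy}$, $H_{yy}$ and $\tilde H^{-1}H_{xy}$ once, column by column, in $O(n_y)$ rounds. By block elimination, each iteration then takes two rounds: one for $\nabla f(z^t)$ and one for $\tilde H^{-1}\nabla_xf(z^t)$.

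**Lemma 4.4** *Let $\bar r\in(r,1)$ and $\Gamma=8\kappa^3\sqrt\chi/(\bar r-r)^2$. If $40\kappa_H\Gamma^2\|z^0-z^*\|\le1$, then $\|z^t-z^*\|\le4\Gamma\bar r^{\,t}\|z^0-z^*\|$ for all $t\ge0$. Similarity is needed only at $z^0$.*

Combining the phases gives our main theorem.

**Theorem 4.5** *Suppose that Assumptions 2.1 and 2.2 hold. Fix any $z_0$ and any $\bar r\in(r,1)$, and put $\ell_0=\log\big(3n_y\Gamma(1+\kappa_HR)\big)$. There is a deterministic method, with messages of size $O(n_x+n_y)$, that first spends*
$$O\Big(J\min\Big\{\ell_0^3\big(\sqrt{\delta/\mu}+q^8n_y^{10}\big),\;\;\ell_0\big(n_y+\sqrt{n_y\delta/\mu}\big)\Big\}\Big)\tag{8}$$
*rounds. It then uses two rounds per iteration and produces points with*
$$\|z^t-z^*\|\le\bar r^{\,t}R\qquad\text{for all }t\ge0.$$
*With $\bar r=(1+r)/2$, the accuracy $\epsilon R$ costs (8) plus $O(\sqrt\chi\log(1/\epsilon))$ rounds.*

**Corollary 4.6** *In the PANDA case, Theorem 4.5 holds with a burn-in of $O(Jn_y\ell_0)$ rounds for every $\bar r<1$ such that*
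$$\bar r>\frac{\eta^2}{(1+\sqrt{1-\eta^2})^2}.$$
*For example, $\bar r=\eta^2$ is allowed for all $\eta\in(0,1)$, and $\bar r=\eta^2/3$ is allowed for $\eta\in(0,1/2]$.*

**Table 1** Dependence of the number of rounds on the problem parameters, for fixed $\eta$. Logarithmic factors are omitted.

| Method | Similar blocks | Global | Message size | Rounds |
|---|---|---|---|---|
| Kovalev et al. (2022) | all, $\eta=0$ | yes | $n_x+n_y$ | $1+\delta/\mu$ |
| PANDA | $xx$, $\delta=0$ | no | $n_xn_y$ | $1$ (locally) |
| Fomin and Gasnikov (2026) | none | yes | $n_x+n_y$ | leading term $\sqrt{n_y\kappa_x}$ |
| Proposition 4.3 | $xx$ | yes | $n_x+n_y$ | $n_y+\sqrt{n_y\delta/\mu}$ |
| Theorem 4.2 | $xx$ | yes | $n_x+n_y$ | $\sqrt{\delta/\mu}+n_y^{10}$ |

We compare these results with earlier work in three respects.

(a) The measure in (2) satisfies $\lambda_t\le L\sqrt{5/\mu}\,\|z^t-z^*\|$, so it inherits our linear rate. Corollary 4.6 removes the need for a good starting point, shortens the messages by a factor of order $n_y$, and lowers the linear factor. Unlike (2), it does not assert a decrease at every iteration.

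(b) The global methods use $f^1$ in Assumption 2.2 only as a reference function known to one node. The zero function is a valid reference with $\eta=0$ and $\delta=\mu\kappa_x$. Theorem 4.2 therefore gives $\tilde O(\sqrt{\kappa_x}+n_y^{10})$ rounds without any similarity. This removes the factor $\sqrt{n_y}$ from the leading term of a distributed implementation of the method of Fomin and Gasnikov. It does not improve their count of gradient evaluations, since our clients integrate over $y$.

(c) Minimization is the special case $f^i=g^i(x)-\frac\mu2\|y\|^2$. For minimization with large $\delta/\mu$ in high dimension, Arjevani and Shamir (2015) prove a lower bound of order $\sqrt{\delta/\mu}\log(1/\epsilon)$. It applies to methods that build their iterates by linear operations on local gradients and Hessians. Theorem 4.2 attains this order up to logarithms when $\delta/\mu\ge n_y^{20}$.

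## 5 Conclusion

Up to logarithmic factors, a low-dimensional maximization variable adds only a polynomial in its dimension to the communication cost of minimization under similarity. The local guarantee of PANDA can also be made global, with gradient-sized messages and a smaller linear factor.

Two limitations remain. First, we have not optimized the exponent $10$. Ignoring logarithms, Theorem 4.2 improves on Proposition 4.3 only when $\delta/\mu>n_y^{19}$, and we do not know whether $\tilde O(n_y+\sqrt{\delta/\mu})$ rounds suffice. Second, the global phases need much more local computation than PANDA, and we make no claim about running time.

## Appendix A The Proof of Sect. 2

We use the following standard fact twice.

**Lemma A.1** *Let $\omega$ be differentiable and convex. Suppose that $U-\omega$ is convex and $Q\le U\le Q+(1-t)D_\omega(\cdot,x')$. If $\hat x$ minimizes $Q$ and $x''$ minimizes $U$, then $D_\omega(\hat x,x'')\le(1-t)D_\omega(\hat x,x')$.*

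*Proof* The vector $-\nabla\omega(x'')$ is a subgradient of $U-\omega$ at $x''$. Hence
$$Q(\hat x)+D_\omega(\hat x,x'')\le U(x'')+D_\omega(\hat x,x'')\le U(\hat x)\le Q(\hat x)+(1-t)D_\omega(\hat x,x').\qquad\square$$

### A.1 The Proof of Lemma 2.3

*One step.* Given $w$, we find in $O(J)$ rounds a point $x^+$ and $g\in\partial\phi(x^+)$ with
$$\|g+\gamma(x^+-w)\|\le\gamma\|x^+-w\|,\quad\text{equivalently}\quad\langle g,w-x^+\rangle\ge\frac{\|g\|^2}{2\gamma}.\tag{A1}$$
Put
$$\varphi=\mathbb E_\pi f(\cdot,y)+\frac\gamma2\|\cdot-w\|^2,\qquad\omega=\frac1{1-\eta}\Big(\mathbb E_\pi f^1(\cdot,y)+\frac{\gamma+\delta}2\|\cdot\|^2\Big).$$
Let $t=(1-\eta)/2$ and $K=(\kappa+1)/t$. Assumption 2.2 gives
$$t\nabla^2\omega\preceq\nabla^2\varphi\preceq\nabla^2\omega,\qquad\gamma I\preceq\nabla^2\omega\preceq\gamma KI.$$
Starting from $x^0=w$, client 1 computes
$$x^{j+1}=\arg\min_x\big\{\varphi(x^j)+\langle\nabla\varphi(x^j),x-x^j\rangle+D_\omega(x,x^j)+h(x)\big\}.$$
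Each iteration takes $O(1)$ rounds. Let $\hat x$ minimize $\varphi+h$. Lemma A.1 gives $\|x^j-\hat x\|^2\le K(1-t)^j\|w-\hat x\|^2$.

The optimality condition provides $g\in\partial\phi(x^{j+1})$ with
$$g+\gamma(x^{j+1}-w)=\nabla(\varphi-\omega)(x^{j+1})-\nabla(\varphi-\omega)(x^j).$$
The right side has norm at most $\gamma K\|x^{j+1}-x^j\|$. So (A1) holds for $x^+=x^{j+1}$ once $3K^{3/2}(1-t)^{j/2}\le1$. If $\eta=0$, then $\|\nabla^2(\varphi-\omega)\|\le2\delta\le\gamma$, and (A1) already holds for $j=0$.

*Acceleration.* Define $a_j>0$ by $\gamma a_j^2=A_j=A_{j-1}+a_j$. Then $\sqrt{A_j}-\sqrt{A_{j-1}}\ge1/(2\sqrt\gamma)$, so $A_j\ge j^2/(4\gamma)$. Apply the step above at $w_j=(A_{j-1}x_{j-1}+a_jv_{j-1})/A_j$ to obtain $(x_j,g_j)$, and set $v_j=v_{j-1}-a_jg_j$.

By (A1), every $x'$ satisfies $\phi(x')\ge\phi(x_j)+\langle g_j,x'-w_j\rangle+\|g_j\|^2/(2\gamma)$. Take $x'=x_{j-1}$ with weight $A_{j-1}$ and $x'=x$ with weight $a_j$. This gives
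$$A_{j-1}\phi(x_{j-1})+a_j\phi(x)\ge A_j\phi(x_j)+\tfrac12\|x-v_j\|^2-\tfrac12\|x-v_{j-1}\|^2.$$
Summing over $j$ proves (3).

For the last claim, take $\gamma=\lambda+2\delta$ and let $x$ be the minimizer of $\phi$. Then (3) gives $\|x_j-x\|^2\le\|v_0-x\|^2/(\lambda A_j)$, so $j=\lceil4\sqrt{\gamma/\lambda}\rceil$ steps suffice. $\square$

## Appendix B The Proof of Sect. 3

For fixed $x$, write $\varphi(\xi)=f(x,y^\circ+S\xi)$ and $H=-\nabla^2\varphi$. Then $\mu S^2\preceq H\preceq LS^2$. Put $\bar H_d=\mathbb E H(u+(I+V)\xi)$.

### B.1 The Proof of Lemma 3.1

Up to a constant,
$$F(x,\pi_d)=\mathbb E\varphi(u+(I+V)\xi)+\theta\log\det(I+V).$$
This is strongly concave in $d$, uniformly in $x$. It tends to $-\infty$ at infinity and at the boundary of its domain, so the maximizer exists and is unique. The gradient in $d$ is continuous in $x$. Together with uniform strong concavity, this makes $d(x)$ continuous.

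By Gaussian integration by parts, stationarity in $V$ reads
$$(I+V)\bar H_d+\bar H_d(I+V)=2\theta(I+V)^{-1}.$$
This Lyapunov equation has the unique solution
$$\bar H_{d}=\theta(I+V)^{-2}\qquad\text{at }d=d(x).\tag{B1}$$
In the original coordinates, this is $\mathbb E_\pi[-H_{yy}]=\theta\Sigma^{-1}$.

Finally,
$$P(x)-\tfrac L2\|y-y(x)\|^2\le f(x,y)\le P(x)-\tfrac\mu2\|y-y(x)\|^2.$$
The maximum of $\mathcal E(\pi)-\frac\mu2\operatorname{tr}\Sigma$ is zero, so $F(x,\pi)\le P(x)-\frac\mu2\|y_\pi-y(x)\|^2$. The law $N(y(x),\theta I/L)$ has value at least $P(x)-\frac12\theta k\log\kappa$. These two inequalities give the remaining claims. $\square$

### B.2 The Proof of Lemma 3.2

We use two inequalities. The first is Gaussian hypercontractivity (Janson, 1997, Chap. 5): a polynomial $W(\xi)$ of degree at most $j$ satisfies $\|W\|_{L^r}\le(r-1)^{j/2}\|W\|_{L^2}$ for $r\ge2$. The second follows from Hölder's inequality: if $0\le Z\le\kappa\,\mathbb EZ$, then
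$$\mathbb E[Z|W|]\le\kappa^{1/q}\,\mathbb E[Z]\,\|W\|_{L^q}\le e\,\mathbb E[Z]\,\|W\|_{L^q}.\tag{B2}$$
It applies when $Z$ is $\operatorname{tr}H$, or a fixed quadratic form of $H$ or of $H_{xx}$, evaluated at a random point.

Throughout, $|d|\le\rho\le c/q$ for a small universal $c$. The constants $C$ do not depend on $c_0$ or $c_1$.

*Density ratio.* Let $p_d$ be the density of $N(u,(I+V)^2)$ relative to $N(0,I)$. With $B=(I+V)^{-2}$,
$$\log p_d=\tfrac12\big(\xi^\top(I-B)\xi-\operatorname{tr}(I-B)\big)+u^\top B\xi+\Big[\tfrac12\operatorname{tr}(I-B)-\log\det(I+V)-\tfrac12u^\top Bu\Big].$$
The bracket is $O(|d|^2)$, because the linear terms cancel for each eigenvalue of $V$. Hence $\|\log p_d\|_{L^2}\le C|d|$, and hypercontractivity gives $\|\log p_d\|_{L^r}\le Cr|d|$. Expanding the exponential yields
$$\|p_d-1\|_{L^{2q}}\le\sum_{j\ge1}\frac{(2Cqj|d|)^j}{j!}=O(q|d|).\tag{B3}$$
A direct expansion in $s$ also gives $\log p_{sd}=s\Lambda_1+s^2\Lambda_2+O(s^3)$.

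*Part (b).* Put $b(\xi)=u+V\xi$ and
$$g(s)=\mathbb E\varphi(\xi+sb(\xi))=\mathbb E[p_{sd}\,\varphi].$$
The second expression gives
$$g(0)+g'(0)+\tfrac12g''(0)=\mathbb E\big[(1+\Lambda_1+\Lambda_2+\tfrac12\Lambda_1^2)\varphi\big].$$
Differentiate the first expression twice and substitute $\xi'=\xi+sb(\xi)$. With $G_s=(I+sV)^{-1}$ we have $b(\xi)=G_sb(\xi')$, and therefore
$$g''(s)=-\mathbb E\big[p_{sd}\;b^\top G_sHG_sb\big].$$
For $s\in[0,1]$, we have $\|G_s\|\le2$ and $\|G_s-I\|\le2|d|$. Hypercontractivity gives $\big\|\|b\|^2\big\|_{L^{2q}}\le Cq|d|^2$. By (B2) and (B3),
$$|g''(s)-g''(0)|\le\mathbb E\big[\operatorname{tr}H\;\|b\|^2\,(4|p_{sd}-1|+6|d|)\big]\le C_1q^2\rho^3\operatorname{tr}\bar H_0.$$
This fixes $C_1$. The same quantity bounds the error of the second-order Taylor expansion of $g(1)$.

Integration by parts gives $\mathbb E[(\|\xi\|^2-k)\varphi]=-\operatorname{tr}\bar H_0$. Consequently,
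$$0\le F(x,\pi_d)-\bar f_d(x)-\mathcal E(\pi_d)\le2C_1q^2\rho^3\operatorname{tr}\bar H_0.\tag{B4}$$
The left inequality proves (b).

*Part (a).* By hypercontractivity,
$$\|W_d-1\|_{L^q}\le C\big(q\rho+q^3\rho^3\sqrt k\big)\le\frac1{3e}$$
when $c_0$ is small. We have $\nabla^2\bar f_d-\nabla^2\bar f=\mathbb E[(W_d-1)H_{xx}]$. Applying (B2) to each quadratic form of $H_{xx}$ proves (a).

*Part (c).* By (B2) and (B3), $0.9\,\bar H_0\preceq\bar H_{d'}\preceq1.1\,\bar H_0$ whenever $|d'|\le\rho$. If $|d(x)|\le\rho$, then (B1) implies
$$\tfrac\theta2I\preceq\bar H_{d'}\preceq2\theta I\qquad\text{for all }|d'|\le\rho.\tag{B5}$$

Let $N$ be minus the second derivative of $d\mapsto F(x,\pi_d)$ at such a point $d'=(u',V')$, in an arbitrary direction $(u,V)$. With $H'=H(u'+(I+V')\xi)$,
$$N\ge\mathbb E\big[(u+V\xi)^\top H'(u+V\xi)\big]+\tfrac\theta4\|V\|_F^2.$$
Using (B5) and then (B2), we obtain
$$\tfrac\theta2\|u\|^2\le\mathbb E[u^\top H'u]\le2N+2\,\mathbb E\big[\operatorname{tr}H'\,\|V\xi\|^2\big]\le2N+Cqk\theta\|V\|_F^2.$$
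Since $\theta\|V\|_F^2\le4N$, it follows that $N\ge c_2\theta(\|u\|^2+\|V\|_F^2)/(qk)$ for a universal $c_2>0$. The choice $c_1=\min\{c_2/144,1/10\}$ gives the stated strong concavity.

Finally, (B4) at $d=d(x)$ and (B5) give $P_\theta(x)-M(x)\le4C_1q^2\rho^3k\theta$. This is at most $\beta$ when $4C_1c_0\le c_1$. $\square$

### B.3 The Proof of Theorem 3.3

If $|d(x^+)|\le\rho$, Lemma 3.2(c) gives the first alternative. Otherwise, by continuity, there are $0<s_1<s_2<1$ with $|d(x(s_1))|=2\rho/3$ and $|d(x(s_2))|=\rho$.

The point $d_1=d(x(s_1))$ is at distance at least $\rho/3$ from both $d(x)$ and $d(x(s_2))$. The strong concavity in Lemma 3.2(c) therefore gives
$$F(x,\pi_{d_1})\le P_\theta(x)-8\beta,\qquad F(x(s_2),\pi_{d_1})\le P_\theta(x(s_2))-8\beta.$$
Put $t=s_1/s_2$. Since $F(\cdot,\pi_{d_1})$ is convex,
$$P_\theta(x(s_1))=F(x(s_1),\pi_{d_1})\le(1-t)P_\theta(x)+tP_\theta(x(s_2))-8\beta.$$
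The three parts of Lemma 3.2 also give
$$P_\theta(x(s_2))\le M(x(s_2))+\beta\le(1-s_2)P_\theta(x)+s_2M(x^+)+\beta.$$
Substituting this into the previous inequality proves (5). $\square$

## Appendix C The Proof of Sects. 4.1 and 4.2

### C.1 The Proof of Lemma 4.1

In every epoch, $\Delta$, $\theta$ and $\beta$ lie between $\mu R^2/\mathrm{poly}$ and $\mu R^2$. Moreover, $\beta\le\Delta/800$, so $1/\mathrm{poly}\le\alpha<1$.

*Fit.* Maximize $F(x,N(y^\circ,S^2))$ over the convex body
$$\|y^\circ-y_0\|\le\frac{\|\nabla_yf(x,y_0)\|}\mu+\sqrt{\frac{\theta kq}\mu},\qquad\frac12\sqrt{\frac\theta L}\,I\preceq S\preceq2\sqrt{\frac\theta\mu}\,I.$$
By Lemma 3.1, this body contains the optimal parameters $(y^\circ_*,S_*)$. The objective is $\mu$-strongly concave in the Euclidean–Frobenius norm, and its range on the body has length at most $\mathrm{poly}\cdot\mu R^2$.

In dimension $n$, the centre-of-gravity method reduces the error to $O((1-1/e)^{j/n})$ times this range after $j$ value and gradient queries (Bubeck, 2015, Theorem 2.1). Here $n=k(k+3)/2$, and one query takes $O(k)$ rounds. So $O(k^3\ell)$ rounds give error at most $\zeta=\min\{\beta,\theta\rho^2/(72\kappa)\}$. Then
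$$\|y^\circ-y^\circ_*\|^2+\|S-S_*\|_F^2\le2\zeta/\mu.\tag{C1}$$

For $d(x)=(u,V)$, we have $u=S^{-1}(y^\circ_*-y^\circ)$, and the eigenvalues of $I+V$ are the singular values of $S^{-1}S_*$. The vector of singular values is 1-Lipschitz in the Frobenius norm, so $\|V\|_F\le\|S^{-1}S_*-I\|_F$. Thus $|d(x)|^2\le(4L/\theta)(2\zeta/\mu)\le\rho^2/9$.

*Crude bounds.* The mean of the base is within $\mathrm{poly}\cdot R$ of $y^*$, and $\|S\|_F\le\mathrm{poly}\cdot R$. The same holds for the optimal law at any point within $\mathrm{poly}\cdot R$ of $x^*$. We also have $\|\nabla f(z)\|\le L\|z-z^*\|$ and $\|W_d\|_{L^2}\le2$. By the Cauchy–Schwarz inequality,
$$M\text{ and }P_\theta\text{ are }(\mathrm{poly}\cdot\mu R)\text{-Lipschitz within distance }\mathrm{poly}\cdot R\text{ of }x^*.\tag{C2}$$
The same bound holds for every $\bar f_d$.

*Prox.* Put $\lambda=\mu/\alpha^2$ and $Q=M+\frac\lambda2\|\cdot-w\|^2$, and let $\hat x$ minimize $Q$. By (C2), $\|\hat x-w\|\le\mathrm{poly}\cdot R$. Starting from $x^0=w$, define
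$$U_j(x')=\max_{|d|\le\rho}\big\{\bar f_d(x^j)+\langle\nabla\bar f_d(x^j),x'-x^j\rangle+\mathcal E(\pi_d)\big\}+\tfrac43D_{\bar f}(x',x^j)+\tfrac\lambda2\|x'-w\|^2.$$
Lemma 3.2(a) gives $Q\le U_j\le Q+\frac23D_{\bar f}(\cdot,x^j)$. By Lemma A.1, the minimizer $\tilde x$ of $U_j$ satisfies $D_{\bar f}(\hat x,\tilde x)\le\frac12D_{\bar f}(\hat x,x^j)$.

Collect the values and gradients of the moment functions at $x^j$, which takes $O(k^4)$ rounds. Then $\frac34U_j$ equals $\bar f$ plus a known convex function. Lemma 2.3 finds $x^{j+1}$ within any prescribed distance $\zeta'=R/\mathrm{poly}$ of $\tilde x$ in $O(J\ell\sqrt{1+\delta/\lambda})$ rounds.

The gradient of $D_{\bar f}(\hat x,\cdot)$ at $x'$ has norm at most $L\|x'-\hat x\|$. Hence
$$D_{\bar f}(\hat x,x^{j+1})\le D_{\bar f}(\hat x,\tilde x)+L\zeta'\big(\|\hat x-\tilde x\|+\zeta'\big)\le\tfrac32D_{\bar f}(\hat x,\tilde x)+2\kappa L\zeta'^2\le\tfrac34D_{\bar f}(\hat x,x^j)+2\kappa L\zeta'^2.$$
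So all these points stay within $\mathrm{poly}\cdot R$ of $x^*$, and $O(\ell)$ iterations reach the required accuracy. Since $\sqrt{\delta/\lambda}=\alpha\sqrt{\delta/\mu}$, the count follows. $\square$

### C.2 The Proof of Theorem 4.2

We show that $P(x)-P(x^*)\le\Delta$ at the start of every epoch. Initially,
$$P(x_0)-P(x^*)\le\max_yf(x_0,y)-\min_xf(x,y_0)\le\mu R^2/2.$$
Within an epoch, put
$$G=P_\theta(x)-P_\theta(x^*),\qquad\Psi=G+\tfrac\mu2\|v-x^*\|^2.$$
Lemma 3.1 gives $P-\Delta/8\le P_\theta\le P$. Hence $\Psi\ge G\ge-\Delta/8$ always, and $\Psi\le17\Delta/8$ at the start of the epoch.

Assume inductively that $\Psi\le40\Delta$. Then $x$, $v$ and $w$ are within $O(R)$ of $x^*$, so Lemma 4.1 and (C2) apply.

*The line search.* In the first alternative of Theorem 3.3, $s=1$ passes (6). In the second alternative, consider the convex function
$$s\mapsto P_\theta(x(s))-(1-s)P_\theta(x)-sM(x^+).$$
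It vanishes at $0$ and is at most $-7\beta$ at $s_1$. It is therefore at most $-3.5\beta$ on $[s_1/2,s_1]$, and a dyadic point of this interval passes (6).

By (C2) and $M\le P_\theta$, the same function is at least $-s\cdot\mathrm{poly}\cdot\mu R^2$. Thus $s_1\ge1/\mathrm{poly}$, and the search needs $O(\ell)$ calls to Fit. Every accepted $s$ satisfies
$$P_\theta(x(s))\le(1-s)P_\theta(x)+s\big(M(x^+)+4\beta\big)-\beta.\tag{C3}$$

*The potential.* Let $x'=(1-\alpha)x+\alpha x^*$. The exact proximal point satisfies $M(\hat x)+\frac\lambda2\|x'-\hat x\|^2\le Q(x')$. By (C2), replacing $\hat x$ by $x^+$ changes the left side by at most $\beta$ when $C_0$ is large enough.

We have $x'-w=\alpha(x^*-v)$ and $x'-x^+=\alpha(x^*-v^+)$. Also, $M(x')\le(1-\alpha)P_\theta(x)+\alpha P_\theta(x^*)$. It follows that
$$M(x^+)-P_\theta(x^*)+\tfrac\mu2\|v^+-x^*\|^2\le\Psi-\alpha G+\beta.$$
Combining this with (C3) and the convexity of the squared norm gives
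$$\Psi_{\rm new}\le\Psi-s(\alpha G-5\beta)-\beta.\tag{C4}$$

Since $\alpha G\ge-5\beta$, a step raises $\Psi$ by at most $9\beta$. This keeps $\Psi\le40\Delta$ for all $T$ steps, as assumed.

If $G\ge\Delta/8$, then (C4) lowers $\Psi$ by at least $\beta$. This cannot happen at all $T$ steps, because $17\Delta/8-3\Delta<-\Delta/8$. So some iterate has $G<\Delta/8$. The point selected in Step 4 then satisfies
$$P(x)-P(x^*)\le\Delta/4+\beta\le\Delta/2.$$

*The output.* After the last epoch, $\|x-x^*\|\le\sqrt{\Delta/\mu}$. Lemma 3.1 and (C1) give $\|y^\circ-y(x)\|\le\sqrt{\Delta/\mu}$. Since $y(\cdot)$ is $\kappa$-Lipschitz, the output is within $3\kappa\sqrt{\Delta/\mu}\le\epsilon R$ of $z^*$.

*The cost.* Evaluating $M(x^+)$ takes $O(k^4)$ rounds. There are $O(\ell)$ epochs, with $T=O(q^8k^6)$ and $\alpha T=O(1)$. The total is
$$O\Big(\ell\,T\big[k^3\ell^2+k^4\ell+J\ell^2(1+\alpha\sqrt{\delta/\mu})\big]\Big)=O\Big(J\ell^3\big(\sqrt{\delta/\mu}+q^8k^{10}\big)\Big).\qquad\square$$

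### C.3 The Proof of Proposition 4.3

Let $Y$ be the ball of radius $R$ around $y_0$, so that $y^*\in Y$. Let $\psi(y)=\min_xf(x,y)$. Put $U_0=f(z_0)+\mu R^2/2$ and $\Delta_0=4\kappa^2\mu R^2$. Then $f(x_0,\cdot)\le U_0$. Smoothness and the bound $\psi(y)\ge f(x_0,y)-\|\nabla_xf(x_0,y)\|^2/(2\mu)$ give $\psi\ge U_0-\Delta_0$ on $Y$.

*The method.* We store pairs $(x^{(i)},b_i)$, where $b_i\ge f(x^{(i)},\cdot)$ is affine. The first pair is $(x_0,U_0)$. Let $b=\min_ib_i$, so that $b\ge\psi$. Starting from $(U,\Delta,\bar y)=(U_0,\Delta_0,y_0)$, we maintain
$$\max_Yb\le U,\qquad\psi(\bar y)\ge U-\Delta.\tag{C5}$$
By the minimax theorem, some convex combination of the $b_i$ is at most $U$ on $Y$. The same combination $\bar x$ of the $x^{(i)}$ satisfies $f(\bar x,\cdot)\le U$ on $Y$.

An epoch starts with $\tau=U-\Delta/2$ and $v=\bar x$, and repeats the following steps.

1. If $\max_Yb\le U-\Delta/4$, lower $U$ by $\Delta/4$ and end the epoch.
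2. Let $y$ be the centroid of $\mathcal K=\{y'\in Y:b(y')\ge\tau\}$. Start a run of Lemma 2.3 on $f(\cdot,y)$ from $v$, with $\gamma=\mu+2\delta$. Give $y$ weight zero.
3. After each step with $f(x_j,y)>\tau$, set $v=v_j$ and raise the weight of $y$ to $A_j$. If the total weight $A$ of this epoch reaches $3/\mu$, let $\bar y$ be the weighted mean of its centroids and end the epoch.
4. At the first step with $f(x_j,y)\le\tau$, make a *cut*: store $x_j$ with the linearization of $f(x_j,\cdot)$ at $y$. Return to Step 1.

After each epoch, multiply $\Delta$ by $3/4$.

*Correctness.* An ending in Step 1 clearly preserves (C5). For an ending in Step 3, add (3) over the runs and use concavity in $y$. This gives $A(\tau-f(x,\bar y))\le\frac12\|x-\bar x\|^2$ for all $x$. At the minimizer of $f(\cdot,\bar y)$, the right side is at most $(U-\psi(\bar y))/\mu$. Since $A\ge3/\mu$, we obtain $U-\psi(\bar y)\le3\Delta/4$, as required.

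By (C5),
$$\tfrac\mu2\|(\bar x,\bar y)-z^*\|^2\le f(\bar x,y^*)-f(x^*,\bar y)\le\Delta.$$
Hence $E=O(\log(3\kappa/\epsilon))$ epochs suffice.

*The number of cuts.* Just before a cut, a maximizer $p$ of $b$ on $Y$ satisfies $b(p)>\tau+\Delta/4$. We use three volume estimates.

- We have $b\ge\tau-\Delta_0$ on $Y$. Shrinking $Y$ towards $p$ by the factor $\Delta/(5\Delta_0)$ therefore gives a subset of $\mathcal K$. So $\operatorname{vol}\mathcal K\ge(\Delta/(5\Delta_0))^k\operatorname{vol}Y$.
- A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum, 1960). So $\operatorname{vol}\mathcal K$ shrinks by this factor between consecutive cuts of one epoch.
- The quantity $U-\Delta$ never decreases, so all later levels are at least $\tau-\Delta/2$. Shrinking $\{y'\in Y:b(y')\ge\tau-\Delta/2\}$ towards $p$ by the factor $1/3$ gives a subset of $\mathcal K$. So $\operatorname{vol}\mathcal K$ grows by at most $3^k$ between consecutive cuts of different epochs.

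The number $N$ of cuts thus satisfies $(1-1/e)^{N-E}3^{kE}\ge((3/4)^E/5)^k$. This gives $N=O(kE)$.

*The number of steps.* There are at most $N+E$ runs. Discard the last step of each run. Within an epoch, the remaining lengths $n_i$ satisfy $\sum_in_i^2\le12\gamma/\mu$. By the Cauchy–Schwarz inequality, the total number of steps is at most
$$N+E+\sqrt{12(N+E)E\gamma/\mu}=O\big(E(k+\sqrt{k\delta/\mu})\big).$$
Each step takes $O(J)$ rounds. $\square$

## Appendix D The Proof of Sect. 4.3

### D.1 The Proof of Lemma 4.4

*The preconditioner.* We claim that $\tilde H\preceq H_{xx}\preceq\chi\tilde H$. In the general case, this follows from Assumption 2.2 and $H_{xx}\succeq\mu I$.

In the PANDA case, the matrices $X_i=H_{xx}^{-1/2}H^i_{xx}H_{xx}^{-1/2}$ have mean $I$ and spectra in $[1-\eta,1+\eta]$. On this interval, $2-t\le1/t\le(2-t)/(1-\eta^2)$. Averaging gives $I\preceq\frac1m\sum_iX_i^{-1}\preceq\chi I$, which proves the claim.

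With $\sigma=(\chi-1)/(\chi+1)=2r/(1+r^2)$, it follows that
$$-\sigma\hat H\preceq\hat H-H_{xx}\preceq\sigma\hat H,\qquad\tfrac\mu2I\preceq\hat H\preceq\chi LI.$$

*The linear part.* Let $\mathcal H$ be the block matrix inverted in (7). The symmetric part of $\operatorname{diag}(I,-I)\mathcal H$ is at least $\frac\mu2I$, so $\|\mathcal H^{-1}\|\le2/\mu$. Put
$$G=I-\mathcal H^{-1}\nabla^2f(z^0),\qquad N=\hat H-H_{xy}H_{yy}^{-1}H_{xy}^\top.$$
Then $\hat H\preceq N\preceq2\chi\kappa LI$. Consider the change of variables
$$(x,y)\mapsto\big(N^{1/2}x,\;\sqrt\mu\,(y+H_{yy}^{-1}H_{xy}^\top x)\big).$$
By block elimination, it turns $G$ into $\operatorname{diag}\big(N^{-1/2}(\hat H-H_{xx})N^{-1/2},0\big)$. This matrix is symmetric and has norm at most $\sigma$. The change of variables has condition number at most $2\kappa\sqrt\chi\,(1+\kappa)^2\le8\kappa^3\sqrt\chi$.

Define $p_{-1}=0$, $p_0=1$ and $p_{t+1}(s)=(1+r^2)sp_t(s)-r^2p_{t-1}(s)$. For $\sigma>0$, we have $p_t(\sigma\cos\vartheta)=r^t\sin((t+1)\vartheta)/\sin\vartheta$. Hence $|p_t|\le(t+1)r^t$ on $[-\sigma,\sigma]$, and this also holds for $\sigma=0$. Therefore
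$$\sum_{t\ge0}\|p_t(G)\|\,\bar r^{-t-1}\le\Gamma.\tag{D1}$$

*The nonlinear part.* The errors $e_t=z^t-z^*$ satisfy $e_{t+1}=(1+r^2)Ge_t-r^2e_{t-1}+n_t$. Lipschitz continuity of the Hessian gives $\|n_t\|\le4\kappa_H(\|e_0\|+\|e_t\|)\|e_t\|$. Solving the recursion,
$$e_t=\big(p_t(G)-r^2p_{t-1}(G)\big)e_0+\sum_{j<t}p_{t-1-j}(G)\,n_j.$$
Suppose that the claimed bound holds for all $j<t$. Then $\|n_j\|\le80\kappa_H\Gamma^2\bar r^{\,j}\|e_0\|^2\le2\bar r^{\,j}\|e_0\|$. By (D1), each of the two terms above has norm at most $2\Gamma\bar r^{\,t}\|e_0\|$. This completes the induction. $\square$

### D.2 The Proof of Theorem 4.5 and Corollary 4.6

Apply Theorem 4.2 or Proposition 4.3, whichever has the smaller bound, with accuracy $\epsilon_0=1/(40\Gamma^2(1+\kappa_HR))$. Call the output $z^0$. The cost, including the $O(n_y)$ rounds that prepare (7), is at most (8).

The point $z^0$ satisfies the hypothesis of Lemma 4.4, and $4\Gamma\epsilon_0\le1$. Hence $\|z^t-z^*\|\le\bar r^{\,t}R$. For $\bar r=(1+r)/2$ we have $1-\bar r=1/(\sqrt\chi+1)$, which gives the last claim of the theorem.

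In the PANDA case, $\chi=1/(1-\eta^2)$ gives $r=\eta^2/(1+\sqrt{1-\eta^2})^2$. The denominator exceeds $1$ for $\eta<1$ and exceeds $3$ for $\eta\le1/2$. This proves the corollary. $\square$
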